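# The Binary Instrumental Variable Model as Seven Two-by-Two Tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Richardson and Robins' description of all distributions over counterfactual types that are compatible with an observed distribution. The instrument, treatment and response are binary, the instrument is randomized, and the exclusion restriction holds. Every stage of the description, and the instrumental inequalities as well, comes from one fact about two-by-two tables with fixed margins.

## 1 Introduction

Richardson and Robins [2010] determined every distribution over the sixteen counterfactual types that could have generated given data in the binary instrumental variable (IV) model. Their description has three stages: the proportions of the compliance types, the response probabilities within each compliance type, and the joint distribution of the two responses. It yields the instrumental inequalities [Pearl 1995; Bonet 2001] and the sharp bounds on the average causal effect [Balke and Pearl 1997]. Their proof uses three geometric constructions. It passes through a region bounded by a hyperbola, translates this into linear constraints, and then compares the resulting bounds.

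Later work offers a more direct route to the first stage. Patients who take the same treatment in both arms must fit inside the overlap of the two observed distributions, and the remaining mass belongs to Compliers and Defiers; see [Kitagawa 2021; Noack 2021; Kwon and Roth 2024]. We borrow this idea. The arguments closest to ours are the following.

- Miranda [2026] shows that admissible compliance proportions are attained by allocating a proportional share of the overlap and distributing the rest.
- Tian, Liu, Liu, and Wu [2026] allocate the shared masses greedily, check the allocation by cases, and then assemble and verify a joint distribution.
- Kédagni, Wu, and Cui [2025] also bound the response distributions within compliance types. They use mixture equations and treat the boundary proportions separately.

The joint distribution of the two responses alone has been characterized by comparing bounds in pairs [Richardson and Robins 2024] and by Strassen's theorem [Song, Guo, Chan, and Richardson 2024]. Most of these papers allow non-binary variables, which we do not.

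Our simplification is to record the *unused* part of the overlap next to the used part. This turns each of the three stages into the same problem, that of filling in two-by-two tables with given margins, and it shortens the argument in two ways. First, the constraints at one stage say exactly that the margins at the next stage are non-negative. Necessity and sufficiency for all three stages therefore come together, with no special distribution to construct and verify. Second, the instrumental inequalities say that the margins of the first table are non-negative, so they need no separate derivation. The proof of the characterization involves no division and no cases, and it covers zero probabilities. Its only tool is Lemma 1, which we prove.

## 2 Background

Let the instrument $Z$, treatment $X$ and response $Y$ take values in $\{0,1\}$, with both values of $Z$ having positive probability. Write $X_z$ for the treatment taken under assignment $z$. Under the exclusion restriction the response to treatment $x$ does not depend on assignment, and we denote it by $Y_x$. We observe $X=X_Z$ and $Y=Y_X$. The pair $(X_0,X_1)$ is the *compliance type* and $(Y_0,Y_1)$ is the *response type*:

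| Value of pair | Compliance type | Response type |
|---|---|---|
| $(0,0)$ | Never Taker, NT | Never Recover |
| $(0,1)$ | Complier, CO | Helped |
| $(1,0)$ | Defier, DE | Hurt |
| $(1,1)$ | Always Taker, AT | Always Recover |

Randomization means that $Z$ is independent of $(X_0,X_1,Y_0,Y_1)$. Hence a distribution $\pi$ over the sixteen types is *compatible* with $p_{xy|z}\equiv p(X=x,Y=y\mid Z=z)$ exactly when

$$\pi(X_z=x,\ Y_x=y)=p_{xy|z}\qquad\text{for all }x,y,z. \tag{1}$$

Any real array satisfying (1) sums to one. Our task is thus to find the non-negative solutions of (1).

### 2.1 Notation

For a compliance type $t$, let

$$\pi_t=\pi(t),\qquad g^x_t=\pi(t,\,Y_x=1),\qquad h_t=\pi(t,\,Y_0=Y_1=1).$$

These sixteen numbers are linear coordinates for $\pi$. Indeed, the four entries of $\pi$ with compliance type $t$ form the table

$$T_t=\begin{pmatrix}\pi_t-g^0_t-g^1_t+h_t & g^1_t-h_t\\ g^0_t-h_t & h_t\end{pmatrix}, \tag{2}$$

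with rows indexed by $Y_0$ and columns by $Y_1$.

From the observed distribution define $p_{x|z}=p_{x0|z}+p_{x1|z}$ and

$$m_{xy}=\min_z p_{xy|z},\qquad M_x=\sum_y m_{xy},\qquad S_x=\sum_y\max_z p_{xy|z},\qquad \delta=1-p_{1|0}-p_{1|1}.$$

The minimum and maximum of two numbers add up to their sum, so

$$M_0+S_0=1+\delta,\qquad M_1+S_1=1-\delta. \tag{3}$$

Pearl's *instrumental inequalities* are $S_0\le1$ and $S_1\le 1$. An interval $[l,u]$ with $l>u$ is understood to be empty.

### 2.2 Tables with prescribed margins

The *margins* of a two-by-two table are its row and column sums, and its *corner* is its lower right entry. The following is the classical bound of [Fréchet 1951], stated so as to allow margins of either sign.

**Lemma 1** *A real table with row sums $(r_0,r_1)$ and column sums $(c_0,c_1)$ is non-negative if and only if its corner lies in*

$$[l,u]=\big[\max\{0,\ r_1-c_0\},\ \min\{r_1,c_1\}\big].$$

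*Moreover $u-l=\min\{r_0,r_1,c_0,c_1\}$, so this interval is non-empty if and only if all four margins are non-negative.*

*Proof:* If the corner is $w$, the other entries are $r_1-w$, $c_1-w$ and $w-r_1+c_0$. This gives the first claim. Since $c_0+c_1-r_1=r_0$,

$$u-l=\min\{r_1,c_1\}+\min\{0,\ c_0-r_1\}=\min\{r_1,c_1,c_0,r_0\}.\qquad\square$$

## 3 Characterization of the compatible distributions

**Theorem 2** *For any $p(x,y\mid z)$ on binary variables, the compatible distributions are exactly the arrays (2) obtained from the following nine choices. Each is obtained once.*

**Stage 1.** *Choose*

$$\pi_{\rm AT}\in[L,U]\equiv\big[\max\{0,-\delta\},\ \min\{M_1,\ 1-S_0\}\big], \tag{4}$$

*and set*

$$\pi_{\rm NT}=\pi_{\rm AT}+\delta,\qquad \pi_{\rm CO}=p_{1|1}-\pi_{\rm AT},\qquad \pi_{\rm DE}=p_{1|0}-\pi_{\rm AT}. \tag{5}$$

**Stage 2.** *Choose*

$$\begin{aligned}
g^0_{\rm NT}&\in\big[\max\{0,\pi_{\rm NT}-m_{00}\},\ \min\{m_{01},\pi_{\rm NT}\}\big], &\qquad g^1_{\rm NT}&\in[0,\pi_{\rm NT}],\\
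g^1_{\rm AT}&\in\big[\max\{0,\pi_{\rm AT}-m_{10}\},\ \min\{m_{11},\pi_{\rm AT}\}\big], & g^0_{\rm AT}&\in[0,\pi_{\rm AT}],
\end{aligned} \tag{6}$$

*and set*

$$\begin{aligned}
g^0_{\rm CO}&=p_{01|0}-g^0_{\rm NT}, &\qquad g^1_{\rm CO}&=p_{11|1}-g^1_{\rm AT},\\
g^0_{\rm DE}&=p_{01|1}-g^0_{\rm NT}, & g^1_{\rm DE}&=p_{11|0}-g^1_{\rm AT}.
\end{aligned} \tag{7}$$

**Stage 3.** *For each compliance type $t$, choose*

$$h_t\in\big[\max\{0,\ g^0_t+g^1_t-\pi_t\},\ \min\{g^0_t,g^1_t\}\big]. \tag{8}$$

*The intervals in Stages 2 and 3 are non-empty whatever admissible choices precede them. The interval in Stage 1 is non-empty if and only if the instrumental inequalities hold. In fact,*

$$U-L=\min\{M_0,\ M_1,\ 1-S_0,\ 1-S_1\}. \tag{9}$$

We prove this in two steps:

1. We solve (1) over the real numbers.
2. We use Lemma 1 to decide which solutions are non-negative.

### 3.1 Real solutions

Let $\pi$ be any real array, and put

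$$a_{0y}=\pi({\rm NT},\,Y_0=y),\qquad a_{1y}=\pi({\rm AT},\,Y_1=y).$$

The event $X_z=x$ consists of two compliance types. One takes $x$ in both arms. The other, which we call $t(x,z)$, is CO if $x=z$ and DE otherwise. So (1) reads

$$\pi\big(t(x,z),\,Y_x=y\big)=p_{xy|z}-a_{xy}. \tag{10}$$

The left sides are the eight margins of $T_{\rm CO}$ and $T_{\rm DE}$.

The equations (10) with $y=1$ are (7). Their sums over $y$ are equivalent to (5): the two sums with $x=1$ give $\pi_{\rm CO}$ and $\pi_{\rm DE}$, after which both sums with $x=0$ read $\pi_{\rm NT}=\pi_{\rm AT}+\delta$. Thus (1) is equivalent to (5) and (7), and its real solutions correspond one-to-one to arbitrary real values of the nine chosen quantities.

### 3.2 Non-negative solutions

Given a real solution, add three tables to the four tables $T_t$:

$$H=\begin{pmatrix}\pi_{\rm NT}&M_0-\pi_{\rm NT}\\ M_1-\pi_{\rm AT}&\pi_{\rm AT}\end{pmatrix},\qquad
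A_x=\begin{pmatrix}m_{x0}-a_{x0}&a_{x0}\\ m_{x1}-a_{x1}&a_{x1}\end{pmatrix}\quad(x=0,1).$$

Their margins and corners are listed below. The column sums of $H$ follow from (3) and $\pi_{\rm NT}-\pi_{\rm AT}=\delta$.

| Stage | Table | Row sums | Column sums | Corner |
|---|---|---|---|---|
| 1 | $H$ | $M_0,\ M_1$ | $1-S_1,\ 1-S_0$ | $\pi_{\rm AT}$ |
| 2 | $A_0$ | $m_{00},\ m_{01}$ | $M_0-\pi_{\rm NT},\ \pi_{\rm NT}$ | $g^0_{\rm NT}$ |
| 2 | $A_1$ | $m_{10},\ m_{11}$ | $M_1-\pi_{\rm AT},\ \pi_{\rm AT}$ | $g^1_{\rm AT}$ |
| 3 | $T_t$ | $\pi_t-g^0_t,\ g^0_t$ | $\pi_t-g^1_t,\ g^1_t$ | $h_t$ |

The intervals that Lemma 1 assigns to these corners are (4), the left column of (6), and (8). We read off the consequences.

*Stage 1.* Lemma 1 for $H$ gives (9). As $M_0,M_1\geq 0$, the interval (4) is non-empty exactly when $S_0,S_1\le1$.

*Stage 2.* The row sums of $A_0$ and $A_1$ are always non-negative, and their column sums are the entries of $H$, which include $\pi_{\rm NT}$ and $\pi_{\rm AT}$. Hence

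$$\text{all intervals in (6) are non-empty}\iff H\ge0\iff\text{(4) holds}.$$

*Stage 3.* By (10), twelve of the sixteen margins of the tables $T_t$ are the numbers $a_{xy}$ and $p_{xy|z}-a_{xy}$. These are non-negative exactly when $0\le a_{xy}\le m_{xy}$, that is, when $A_0,A_1\ge0$. The other four are the column sums of $T_{\rm NT}$ and the row sums of $T_{\rm AT}$. Their non-negativity is the right column of (6). Hence

$$\text{all intervals in (8) are non-empty}\iff\text{(6) holds}.$$

Finally, $\pi\ge0$ if and only if (8) holds. Read from left to right, the two displays show that (8) implies (6) and (4), so every compatible distribution arises from the three stages. Read from right to left, they show that admissible choices can always be continued. This proves Theorem 2. $\square$

## 4 Projections

Since every admissible choice can be continued, each stage of Theorem 2 gives an exact projection of the compatible set. We now put these projections in the form used by Richardson and Robins [2010].

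### 4.1 Bounds on the compliance proportions

The compatible distributions over compliance types are given by (4) and (5). Expanding $M_1$ and $S_0$ gives

$$U=\min_{z,z'}\ \min\big\{p_{10|z}+p_{11|z'},\ \ 1-p_{00|z}-p_{01|z'}\big\}.$$

When $z=z'$ both expressions equal $p_{1|z}$. Writing $J_{xy}=p_{xy|0}+p_{x,1-y|1}$, we obtain

$$U=\min\{p_{1|0},\ p_{1|1},\ 1-J_{00},\ 1-J_{01},\ J_{10},\ J_{11}\}. \tag{11}$$

Together with $L$ and (5), this is their equation (16).

### 4.2 Bounds on the response probabilities

Let $\gamma^x_t=\pi(Y_x=1\mid t)$, so that $g^x_t=\pi_t\gamma^x_t$. If $\pi_t=0$ then $T_t=0$, and the conditional distribution of response types given $t$ may be specified arbitrarily. For the other types we divide (6), (7) and (8) by $\pi_t$. From (6),

$$\begin{aligned}
\max\Big\{0,\ 1-\frac{m_{00}}{\pi_{\rm NT}}\Big\}&\le\gamma^0_{\rm NT}\le\min\Big\{1,\ \frac{m_{01}}{\pi_{\rm NT}}\Big\},\\
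\max\Big\{0,\ 1-\frac{m_{10}}{\pi_{\rm AT}}\Big\}&\le\gamma^1_{\rm AT}\le\min\Big\{1,\ \frac{m_{11}}{\pi_{\rm AT}}\Big\},
\end{aligned} \tag{12}$$

while $\gamma^1_{\rm NT}$ and $\gamma^0_{\rm AT}$ range over $[0,1]$. For fixed compliance proportions these four parameters vary independently. From (7),

$$\gamma^0_{t(0,z)}=\frac{p_{01|z}-\pi_{\rm NT}\gamma^0_{\rm NT}}{\pi_{t(0,z)}},\qquad
\gamma^1_{t(1,z)}=\frac{p_{11|z}-\pi_{\rm AT}\gamma^1_{\rm AT}}{\pi_{t(1,z)}}. \tag{13}$$

These are the two line segments of their §3.3, whose endpoints appear in their Table 2. To match the lower bounds, note that (5) gives

$$\pi_{\rm NT}-p_{00|z}=p_{01|z}-\pi_{t(0,z)},\qquad \pi_{\rm AT}-p_{10|z}=p_{11|z}-\pi_{t(1,z)}.$$

Dividing (2) and (8) by $\pi_t$ gives their equation (7) for the response types. This recovers their characterization in full.

### 4.3 Example: the flu data

For the vaccine data of [McDonald, Hiu, and Tierney 1992], as tabulated in [Richardson and Robins 2010], the table $H$ has row sums $(0.6923,\,0.1888)$ and column sums $(0.6917,\,0.1893)$, to four places. All are positive, so the empirical distribution lies in the model. Here $[L,U]=[0,\,0.1888]$ and $p_{1|0}=0.1893$. The smallest possible proportion of Defiers is therefore $0.0005$, as reported there.

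## 5 Bounds on average causal effects

Fix $\pi_{\rm AT}\in[L,U]$. For a type with $\pi_t>0$, the parameters $\gamma^1_t$ and $\gamma^0_t$ are governed by different choices in (6). The sharp bounds on $\gamma^1_t-\gamma^0_t$ are thus differences of opposite endpoints of the ranges in §4.2. For the whole population, write $n_0=\pi_{\rm NT}$, $n_1=\pi_{\rm AT}$ and

$$b_{xy}=p_{xy|0}+p_{xy|1}-\min\{n_x,m_{xy}\}.$$

**Corollary 3** *Suppose that the instrumental inequalities hold. Given $\pi_{\rm AT}\in[L,U]$, the compatible values of $\big(\pi(Y_0=1),\pi(Y_1=1)\big)$ form the rectangle*

$$[b_{01},\,1-b_{00}]\times[b_{11},\,1-b_{10}].$$

*Hence the average causal effect $\pi(Y_1=1)-\pi(Y_0=1)$ ranges over $[b_{11}+b_{00}-1,\ 1-b_{10}-b_{01}]$. If $\pi_{\rm AT}$ is not specified, the ranges are those for $\pi_{\rm AT}=U$.*

*Proof:* By (7),

$$\pi(Y_1=1)=p_{11|0}+p_{11|1}-g^1_{\rm AT}+g^1_{\rm NT}.$$

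By (6), this ranges over an interval with lower endpoint $b_{11}$ and upper endpoint

$$p_{11|0}+p_{11|1}+\delta+\min\{\pi_{\rm AT},m_{10}\}=1-b_{10}.$$

The calculation for $Y_0$ is symmetric and uses the other two choices in (6). Each $b_{xy}$ is non-increasing in $\pi_{\rm AT}$, so the rectangle for $U$ contains all the others. $\square$

Being sharp, the bounds at $U$ coincide with those of [Balke and Pearl 1997]. That the overall set is a rectangle is also known [Dawid 2003; Richardson and Robins 2024].

## 6 The instrumental inequalities

Theorem 2 already shows that the instrumental inequalities are necessary and sufficient for compatibility. Since $S_x=\max\{p_{x|0},p_{x|1},J_{x0},J_{x1}\}$, they amount to the four conditions $J_{xy}\le1$. Richardson and Robins' Theorem 7 matches these conditions, in pairs, to the last four terms of (11). The match holds term by term.

**Proposition 4** *For any $p(x,y\mid z)$ and each $y$,*

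$$L\le 1-J_{0y}\iff J_{0y}\le1,\qquad\qquad L\le J_{1,1-y}\iff J_{1y}\le1.$$

*Proof:* The $J_{xy}$ are non-negative, and

$$J_{00}+J_{01}=1+\delta,\qquad J_{10}+J_{11}=1-\delta. \tag{14}$$

Since $-L=\min\{0,\delta\}$, it follows that

$$1-J_{0y}-L=\min\{1-J_{0y},\ J_{0,1-y}\},\qquad J_{1,1-y}-L=\min\{J_{1,1-y},\ 1-J_{1y}\}.\qquad\square$$

For completeness we also derive their two remaining theorems.

### 6.1 Which assumptions does each inequality test?

Here we drop the exclusion restriction, and assume of $Z$ only that it is independent of compliance type.

**Proposition 5** *If in addition $Y$ is independent of $Z$ among Never Takers, then $J_{00},J_{01}\le1$. If $Y$ is independent of $Z$ among Always Takers, then $J_{10},J_{11}\le 1$.*

*Proof:* In the first case, $q_y=p({\rm NT},\,Y=y\mid Z=z)$ does not depend on $z$, and $q_0+q_1=\pi_{\rm NT}$. Therefore

$$J_{0y}\le(\pi_{\rm CO}+q_y)+(\pi_{\rm DE}+q_{1-y})=1-\pi_{\rm AT}\le1.$$

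The second case is symmetric. $\square$

Write $Y_{xz}$ for the response under treatment $x$ and assignment $z$. Suppose that, among Never Takers, $Y_{00}=Y_{01}$ almost surely and $Y_{00}$ is independent of $Z$. Then $Y=Y_{00}$ in this group, so Proposition 5 applies. With the corresponding statement for Always Takers, this is their Theorem 8.

### 6.2 Can two inequalities fail together?

By (14), the four non-negative numbers $J_{xy}$ sum to two, as noted by Wang, Robins, and Richardson [2017]. So for any $p(x,y\mid z)$ at most one of them exceeds one. This is Theorem 10 of [Richardson and Robins 2010].

## 7 Conclusion

In the binary IV model, choosing a compatible distribution amounts to filling in seven two-by-two tables. One fixes the compliance proportions, two divide the overlap between the arms, and four give the response types. The nine free quantities are the seven corners and the two margins that no assignment reveals. Once the first table has been filled in, the rest can always be completed, and the first can be filled in exactly when the instrumental inequalities hold.
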